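# How Many Genes Must Be Treated? Intervention Budgets for mRNA–Protein Networks with Several Critical Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagonal re-stabilization moves a gene network away from a tipping point by changing the degradation rates of a few mRNAs or a few proteins. One gene suffices when one real mode is critical. We ask how many are needed when $m$ modes are critical together. If the critical eigenvalue is semisimple, the answer is exactly $m$, and Gaussian elimination on the spectral projector finds the genes. Otherwise there is no bound in terms of $m$. We construct $n$-gene networks of bounded norm, with one $2\times2$ critical Jordan block and a fixed spectral gap, in which every successful treatment involves a constant fraction of the genes, whatever the signs and sizes of its gains. At small gains, all $n$ genes can be necessary. Yet two targets always suffice for two modes if mRNA and protein targets may be combined. In the mRNA-only model, the linear lower bound first appears at exactly three modes.

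## 1 Introduction

Early treatment aims to enlarge the stability margin of a regulatory network before it bifurcates. Yasukata et al. (2023) and Shen et al. (2024) designed such treatments from the dominant eigenvectors. Anonymous (2027), hereafter the source paper, identifies an mRNA–protein network from snapshots and then applies diagonal feedback to $l<n$ genes, acting on mRNAs only or on proteins only. Targets are ranked by participation factor. Its main benchmark has three simultaneously critical modules, and it extends the ranking to this case through the diagonal of the spectral projector.

This raises a question that comes before any ranking: **with $m$ critical modes, how large must the budget $l$ be?** Controllability theory suggests the geometric multiplicity of the critical eigenvalue, which is at most $m$. Appendix A discusses this and other related work.

We show that the answer depends on the Jordan structure. (a) **Exact budget:** a semisimple eigenvalue requires exactly $m$ genes, and small knock-downs in either modality achieve this. (b) **Two modes:** two diagonal entries always suffice for $m=2$ if any entries may be chosen. (c) **Linear lower bounds:** a budget of order $n$ can be necessary for $m=2$ with one modality, and for $m=3$ in the mRNA-only model. By (a) and (b), neither value of $m$ can be lowered.

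## 2 Preliminaries and Background

**Networks and treatments.** The linearized mRNA–protein network has system matrix

$$A=\begin{bmatrix}-\Delta_{\mathsf r}&\Gamma_{\mathsf p}\\ \Gamma_{\mathsf r}&-\Delta_{\mathsf p}\end{bmatrix},\qquad \Delta_{\mathsf r}=\operatorname{diag}(a_i),\quad \Delta_{\mathsf p}=\operatorname{diag}(b_i).$$

Here $a_i,b_i>0$, $\Gamma_{\mathsf r}$ is positive diagonal, and $\Gamma_{\mathsf p}\in\mathbb R^{n\times n}$ is arbitrary. A *treatment* with gains $g\in\mathbb R^n$ uses one of two *modalities*: it replaces every $a_i$ by $a_i+g_i$, or every $b_i$ by $b_i+g_i$. Gene $i$ is *treated* if $g_i\ne0$ and *knocked down* if $g_i>0$.

The source paper also uses an mRNA-only *reduced model*. Its system matrix is an arbitrary $N\in\mathbb R^{n\times n}$, which a treatment replaces by $N-\operatorname{diag}(g)$.

**A common normal form.** In the full model put

$$\mu_i=(a_i+b_i)^{-1},\qquad M=\operatorname{diag}(\mu_i),\qquad N=M(\Gamma_{\mathsf p}\Gamma_{\mathsf r}-\Delta_{\mathsf r}\Delta_{\mathsf p}).$$

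For given rates, every real $N$ arises from some $\Gamma_{\mathsf p}$. Let $\tau_i=1/b_i$ for mRNA treatments and $\tau_i=1/a_i$ for protein treatments, and call $u_i=\mu_ig_i/\tau_i$ the *dose*. The two lower blocks of $sI-A$ commute. Hence the treated characteristic polynomial is a positive multiple of

$$\chi_u(s)=\det\big(\operatorname{diag}(x_i(s))-N\big),\qquad x_i(s)=s+\mu_is^2+u_i(1+\tau_is).\tag{1}$$

The reduced model is the case $\mu_i=\tau_i=0$, $u=g$.

## 3 Addressed Problem and Challenging Issues

A matrix is *critical of order $m$* if $0$ is an eigenvalue of algebraic multiplicity $m$ and all other eigenvalues have negative real part. A treatment *re-stabilizes* it if the treated matrix is Hurwitz.

**Problem 1 (Intervention budget).** *Let $\ell$ be the least number of treated genes in a re-stabilizing treatment, over both modalities and all real gains. Let $\ell_0\ge\ell$ be the least number achievable with arbitrarily small gains. How large can $\ell$ and $\ell_0$ be for a network that is critical of order $m$?*

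The matrix $A-\delta I$, $\delta>0$, is again an mRNA–protein matrix, and treatments commute with this shift. Lower bounds on $\ell$ therefore also apply to improving the margin of a stable, pre-disease network.

**Challenging issues.** For $m>1$, the participation factors give only the first-order motion of the *sum* of the critical eigenvalues, whereas each eigenvalue must move left. Lower bounds cannot come from perturbation theory alone, since large gains of either sign can create new slow modes that interact with the critical ones.

## 4 Main Results: From $m$ Genes to All Genes

We treat semisimple eigenvalues in **(S1)** and double eigenvalues in **(S2)**. We then construct a family of networks in **(S3)** and bound its budget in **(S4)**.

**(S1) Semisimple criticality.** Let $P$ be the projector onto $\ker N$ along the range of $N$. In the full model, $P_{ii}$ is the sum of the participation factors of mRNA $i$ and protein $i$. Starting from $Q=P$, repeat the following for $j=1,\dots,m$:

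$$i_j\in\arg\max_iQ_{ii},\qquad \pi_j=Q_{i_ji_j},\qquad Q\leftarrow Q-\pi_j^{-1}Qe_{i_j}e_{i_j}^\top Q.\tag{2}$$

**Theorem 1 (Exact budget).** *In either model, suppose the network is critical of order $m$ and $0$ is semisimple. Then $\ell=\ell_0=m$. The pivots satisfy $\pi_j\ge(m-j+1)/(n-j+1)$. In either modality, the doses $u_{i_j}=t\,r^j$ re-stabilize the network if $r>0$, and then $t>0$, are chosen small enough.*

The proof is in Appendix B.

**(S2) Two modes with unrestricted targets.**

**Theorem 2 (Two targets suffice).** *Every real matrix that is critical of order $2$ can be made Hurwitz by arbitrarily small decreases of at most two diagonal entries.*

The proof is in Appendix C. The theorem gives $\ell_0\le2$ in the reduced model. It also covers the full model if the modalities may be mixed.

**(S3) A hub and two groups.** Let $n\ge3$, $0<\alpha\le1$, and let $\varepsilon\ge0$ be small. Divide the genes into a hub, indexed by $0$, and two groups $G_1,G_2$ whose sizes $k_1,k_2$ differ by at most one. Let $E\in\mathbb R^{n\times3}$ have columns $e_0$, $\mathbf 1_{G_1}/\sqrt{k_1}$ and $\mathbf 1_{G_2}/\sqrt{k_2}$. With $p=3-\varepsilon/6$, set

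$$N=E(N_0+\alpha I_3)E^\top-\alpha I_n,\qquad N_0=\begin{bmatrix}-\frac{p+1}2&\frac p2&\frac p2\\ -1&1&0\\ -1&\frac{p-1}p&1\end{bmatrix}.\tag{3}$$

For $\varepsilon=0$, take the reduced model with this $N$. For $\varepsilon>0$, take the full model with this $N$, with $\Gamma_{\mathsf r}=I$, and with

$$(a_0,b_0)=(3,2)/\varepsilon,\qquad (a_i,b_i)=(6,3)/\varepsilon\quad(i\ne0).$$

**(S4) One Jordan block can force a linear budget.**

**Theorem 3 (Linear lower bound).** *There is an absolute constant $\varepsilon_0>0$ such that the following hold for every $\varepsilon\in[0,\varepsilon_0]$ and $\alpha\in(0,1]$.*

1. *The network is critical, of order $2$ if $\varepsilon>0$ and of order $3$ if $\varepsilon=0$, with a single Jordan block at $0$. Its norm is bounded independently of $n$, and its set of eigenvalues is the same for all $n\ge4$.*
2. *There is $c=c(\varepsilon,\alpha)>0$ such that $\ell\ge cn$ for all $n\ge3$.*
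3. *We have $(1-40\alpha^2)n<\ell_0\le n$. In particular, $\ell_0=n$ when $\alpha\le(40n)^{-1/2}$.*

The proof is in Appendix D. The network is tuned so that no gene adds damping to the critical modes at first order. At second order, the mean doses of the two groups can add damping, while the variance of the doses within each group removes it. A sparse treatment has a large variance relative to its squared mean, so it fails.

## 5 Examples

**Uncoupled modules.** At the tipping point of the source paper's synchronous benchmark, $P$ has three rank-one blocks, each with its diagonal supported on a master gene. Rule (2) selects the three masters, and the budget is exactly three.

**Ranking can fail at every budget.** In the reduced model take $N=(vw^\top-I_{n-1})\oplus(0)$, where the products $v_iw_i$ are $3,\dots,3,7-3n$ and $n\ge3$. Then $w^\top v=1$, so $0$ is semisimple of multiplicity two and $\ell=2$. The isolated gene has participation factor $1$ and ranks last in absolute value. Every re-stabilizing treatment must include it, so the top $l$ genes fail for every $l<n$.

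**Combining modalities.** For the networks in (S3) with $\varepsilon>0$, mRNA treatments need at least $cn$ genes, and so do protein treatments. For $n>2/c$, Theorem 2 therefore shows that knocking down one mRNA together with one protein succeeds.

## 6 Conclusions

The number of critical modes determines the intervention budget when the critical eigenvalue is semisimple. In that case, elimination on the projector gives a valid replacement for ranking its diagonal. For a defective eigenvalue, the number of modes gives no bound on the budget. Already at a double zero eigenvalue, the restriction to one modality can raise the budget from two targets to a constant fraction of the network.

## A Detailed Background and Related Work

The closest result is the first-order re-stabilization criterion of Shen et al. (2024), restated as Lemma 1 of the source paper. It corresponds to $m=1$.

The graded doses in Theorem 1 are the device of Fisher and Fuller (1958) and Ballantine (1970), who assume a nested sequence of positive principal minors. What we add is that every real projector supplies such a sequence up to its rank. For orthogonal projectors, (2) is a greedy form of the sampler of Hough et al. (2006).

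With unrestricted or dynamic controllers, the required resources are governed by geometric multiplicity (Yuan et al., 2013; Pajic et al., 2013) and by fixed modes (Wang and Davison, 1973). Neither explains Theorem 3. There the geometric multiplicity is one, and the transfer function from the hub to itself has a pole of full order $m$ at zero. A dynamic controller at the hub alone could thus stabilize the network.

Pasqualetti et al. (2014) show that using few control nodes can cost exponentially large energy. Theorem 3 instead excludes sparse static diagonal feedback at any cost. Defective eigenvalues are known to occur at minimizers of the spectral abscissa (Burke et al., 2001). Our networks are not local minimizers, since small treatments of all genes succeed. I know of no earlier lower bound on the diagonal budget that grows with $n$ at fixed critical multiplicity.

Appendix D uses a Nyquist-type winding argument, together with the square-root device from the classical proof of Kolmogorov's conjugate-function theorem (Garnett, 1981).

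## B Proof of Theorem 1

A treatment of fewer than $m$ genes is a perturbation of rank less than $m$. It annihilates a nonzero vector of the $m$-dimensional kernel, so $\ell\ge m$.

**Step 1: Compression.** Let the columns of $V$ and $W$ be bases of $\ker N$ and $\ker N^\top$. Direct substitution shows that the right and left kernels of $A$ have bases

$$\begin{bmatrix}\Delta_{\mathsf p}V\\ \Gamma_{\mathsf r}V\end{bmatrix},\qquad\begin{bmatrix}MW\\ \Gamma_{\mathsf r}^{-1}\Delta_{\mathsf r}MW\end{bmatrix}.$$

Their pairing is $W^\top V$, which is invertible by semisimplicity. Normalize it to $I_m$, so that $P=VW^\top$.

In either modality, and in the reduced model, doses $tU$ with $U$ diagonal compress to $-tW^\top UV$. The critical eigenvalues therefore become $-t\lambda+o(t)$, where $\lambda$ runs over the eigenvalues of $W^\top UV$ (Kato, 1976, Chapter II). If $U$ is supported on a set $S$ of size $m$, these are the eigenvalues of $U_{SS}P_{SS}$.

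**Step 2: Positive pivots.** If $Q^2=Q$ and $Q_{ii}\ne0$, then $B=Qe_ie_i^\top Q/Q_{ii}$ satisfies $B^2=B=QB=BQ$. Thus $Q-B$ is a projector whose trace is smaller by one. Its $i$-th row and column vanish, and earlier zero rows and columns stay zero.

Before step $j$, the trace is $m-j+1$ and at most $n-j+1$ diagonal entries are nonzero. This gives the bound on $\pi_j$. Since (2) is Gaussian elimination, the leading principal minors of $P_{SS}$, for $S=(i_1,\dots,i_m)$, are $\pi_1\cdots\pi_j>0$.

**Step 3: Graded doses.** Take $U_{SS}=\operatorname{diag}(r,\dots,r^m)$. The coefficient of $s^{m-j}$ in $\det(sI+U_{SS}P_{SS})$ is $\pi_1\cdots\pi_j\,r^{1+\dots+j}(1+O(r))$. Substitute $s=r^j\sigma$ and divide by the lowest power of $r$. As $r\to0$, the result tends to $\pi_1\cdots\pi_{j-1}\sigma^{m-j}(\sigma+\pi_j)$. The eigenvalues of $U_{SS}P_{SS}$ are therefore $\pi_jr^j(1+o(1))$, $j=1,\dots,m$, and Step 1 applies. ∎

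## C Proof of Theorem 2

For small $u$, factor $\chi_u=(s^2+d_1s+d_0)h_u$, with $h_u$ Hurwitz and all coefficients continuous in $u$. If $\chi_u(0)=0<\chi_u'(0)$, then $d_0=0<d_1$. This gives a criterion valid in both models:

> $(\ast)$ If $u$ is small and $\chi_u(0)=0<\chi_u'(0)$, then every $\tilde u$ close enough to $u$ with $\chi_{\tilde u}(0)>0$ is re-stabilizing.

Now let $\chi_u(s)=\det(sI+\operatorname{diag}(u)-N)$, so that $\sum_i\partial_{u_i}\chi_u=\chi_u'$. Put $\Phi(u)=(\chi_u(0),\chi_u'(0))$ and $\gamma_i=\partial_{u_i}\Phi(0)$. Then $\sum_i\gamma_i=(0,\chi_0''(0))$ with $\chi_0''(0)>0$. By Carathéodory's theorem for cones, $(0,1)$ is a positive combination of one or two linearly independent $\gamma_i$.

*Two vectors $\gamma_i,\gamma_j$.* The restriction of $\Phi$ to these two coordinates is a local diffeomorphism. For small $t>0$, the preimage of $(0,t)$ has positive coordinates. So does the preimage of $(t',t)$ for sufficiently small $t'>0$, and $(\ast)$ applies.

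*One vector $\gamma_i$.* Since $\Phi$ is affine in $u_i$, the dose $u=te_i$ satisfies $\chi_u(0)=0<\chi_u'(0)$. As $\sum_j\partial_{u_j}\chi_u(0)=\chi_u'(0)>0$, slightly increasing some $u_j$ makes $\chi_u(0)$ positive. Again $(\ast)$ applies. ∎

## D Proof of Theorem 3

Write $\mu=\varepsilon/9$ and $\tau$ for the common values of $\mu_i$ and $\tau_i$ on the groups. The hub has $\mu_0=\varepsilon/5$. The pair $(\tau,\tau_0)$ is $(\varepsilon/3,\varepsilon/2)$ for mRNA treatments and $(\varepsilon/6,\varepsilon/3)$ for protein treatments. In both modalities,

$$\tau_0-\tau=3-p.\tag{4}$$

Put $z=s+\mu s^2$, $z_0=s+\mu_0s^2$, $q=2(p-1)$ and $\mathbb H=\{\operatorname{Im}s>0\}$. We take $\varepsilon_0$ small enough that $\tau_0<1/5$, and decrease it finitely many times below, independently of $n$ and $\alpha$.

### D.1 The characteristic polynomial and part 1

Define the rational function $y_j$ and the polynomial $D_j$ by

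$$\frac1{y_j+\alpha}=\frac1{k_j}\sum_{i\in G_j}\frac1{x_i+\alpha},\qquad D_j=\frac{\prod_{i\in G_j}(x_i+\alpha)}{y_j+\alpha}.$$

Note that $D_jy_j$ is also a polynomial. Sylvester's determinant identity, applied to (1) and (3), gives $\chi_u=D_1D_2F$, where

$$F=\det\big(\operatorname{diag}(x_0,y_1,y_2)-N_0\big)=x_0(1-y_1)(1-y_2)-\tfrac12(y_1+y_2)+\tfrac{p+1}2y_1y_2.\tag{5}$$

Without treatment, $y_j=z$ and $\chi_0=(z+\alpha)^{n-3}s^2h(s)$, where

$$s^2h(s)=z^3-\tfrac{\varepsilon}{12}z^2+\tfrac{4\varepsilon}{45}s^2(1-z)^2.$$

The factor $z+\alpha$ is Hurwitz. For $\varepsilon=0$ we have $h=s$. For $\varepsilon>0$, $h$ is a quartic with $h(0)=\varepsilon/180>0$, and

$$\varepsilon\,h(t/\varepsilon)\longrightarrow t(1+t/9)^2(1+t/5)\qquad(\varepsilon\to0).$$

For small $\varepsilon$, three roots thus have negative real part. The fourth is real, and it is negative because $h(0)>0$.

By (5), $\partial_{u_0}\chi_u(0)\ne0$ at $u=0$. Hence the system matrix has a nonzero cofactor, and its kernel is one-dimensional. The norm bound follows from $E^\top E=I_3$. This proves part 1.

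### D.2 Effective doses

Let $\zeta(s)=(z+\alpha)/(1+\tau s)$. For $\varepsilon=0$ this is $s+\alpha$. For $\varepsilon>0$,

$$\zeta(s)=\frac\mu\tau s+\text{const}-\frac{2/\varepsilon-\alpha}{1+\tau s}.$$

In both cases $\zeta$ maps $\mathbb H$ into $\mathbb H$, with $\zeta(0)=\alpha$ and $\zeta'(0)=1-\alpha\tau>4/5$. Define the *effective dose* $\phi_j(s)$ of group $j$ by

$$\frac1{\zeta+\phi_j}=\frac1{k_j}\sum_{i\in G_j}\frac1{\zeta+u_i},\qquad\text{so that}\qquad y_j=z+(1+\tau s)\phi_j.\tag{6}$$

**Lemma 1.** *Let $f_j$ be the treated fraction of $G_j$. For all real doses and all $s\in\mathbb H$,*

$$\operatorname{Im}\phi_j=\frac{\operatorname{Im}\zeta}{k_j}\sum_{i\in G_j}\Big|\frac{\phi_j-u_i}{\zeta+u_i}\Big|^2,\tag{7}$$

$$(1-f_j)\,|\phi_j|^2\operatorname{Im}\zeta\le f_j\,|\zeta|^2\operatorname{Im}\phi_j.\tag{8}$$

*Proof.* Drop the index $j$ and write $\langle\cdot\rangle$ for the group average. The numbers $t_i=(\zeta+\phi)/(\zeta+u_i)$ have mean $1$. Multiply $(\zeta+u_i)t_i=\zeta+\phi$ by $\bar t_i$, average, and take imaginary parts. This gives $\operatorname{Im}\phi=\operatorname{Im}\zeta\,\langle|t-1|^2\rangle$, which is (7).

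Untreated genes have $t_i-1=\phi/\zeta$. The treated genes therefore contribute $-(1-f)\phi/\zeta$ to $\langle t-1\rangle=0$. By Cauchy–Schwarz,

$$(1-f)^2|\phi/\zeta|^2\le f\big(\langle|t-1|^2\rangle-(1-f)|\phi/\zeta|^2\big),$$

which rearranges to (8). ∎

On $\mathbb H$ we have $\operatorname{Im}\frac{y_j+\alpha}{1+\tau s}>0$, so $y_j$ takes no positive real value there.

### D.3 A local expansion

Let $\rho(y)=(1-py)/(1-y)$. Equation (5) can be rewritten as

$$qF=(1-py_1)(1-py_2)-(1-qx_0)(1-y_1)(1-y_2).$$

We use two normalizations of $F$, both holomorphic on $\mathbb H$:

$$\Omega=\frac{qF}{(1-py_1)(1-py_2)}=1-\frac{1-qx_0}{\rho(y_1)\rho(y_2)},$$

$$\psi=\frac{F}{(1+\tau_0s)(1-y_1)(1-y_2)}=\frac{\rho(y_1)\rho(y_2)-(1-qx_0)}{q(1+\tau_0s)}.$$

Since $D_j$ and $D_j(1-py_j)$ are polynomials, **every zero of $F$ or $\Omega$ is a zero of $\chi_u$.**

Write $\psi=u_0+\Psi(s,\phi_1,\phi_2)$, where

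$$\Psi=\frac{z_0+(\rho(y_1)\rho(y_2)-1)/q}{1+\tau_0s},\qquad y_j=z+(1+\tau s)\phi_j.$$

As a function of three independent variables, $\Psi$ is analytic near the origin. Its Taylor coefficients are real, continuous in $\varepsilon$, and independent of $n$ and $\alpha$. Section D.1 gives $\Psi(s,0,0)=O(s^2)$, and (4) gives

$$\partial_{\phi_j}\Psi(s,0,0)=-\frac12\,\frac{(1-pz)(1+\tau s)}{(1-z)^3(1+\tau_0s)}=-\frac12+O(s^2).\tag{9}$$

So the monomials $s$ and $s\phi_j$ are absent. The part of $\Psi$ that is odd in $s$ is therefore $s\,[c_3s^2+R(\phi)+\text{terms of degree}\ge3]$, for a constant $c_3$ and a quadratic form $R$.

At $\varepsilon=0$ we have $\rho(y)=1-2y-2y^2-2y^3-\cdots$, and hence

$$\Psi=-\tfrac12(\phi_1+\phi_2)-\tfrac12(\phi_1-\phi_2)^2+y_1y_2(y_1+y_2)-\tfrac12(y_1^3+y_2^3)+\cdots.$$

Thus $c_3=1$ and $R(\xi)=4\xi_1\xi_2-\frac12|\xi|^2$ at $\varepsilon=0$. For small $\varepsilon_0$, it follows that

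$$c_3>0,\qquad R(1,1)>0,\qquad R(\xi)\le4\xi_1\xi_2-\tfrac14|\xi|^2\quad(\xi\in\mathbb R^2).\tag{10}$$

**Lemma 2.** *Let $\omega\to0^+$ and $\phi_j=\xi_j+\mathrm i\eta_j\to0$, with $\eta_j\ge0$. Then*

$$\operatorname{Im}\Psi(\mathrm i\omega,\phi)=\omega\big[R(\xi)-c_3\omega^2+o(\omega^2+|\xi|^2)\big]-\big(\tfrac12+o(1)\big)(\eta_1+\eta_2).$$

*Proof.* For real $\xi$, the imaginary part of $\Psi(\mathrm i\omega,\xi)$ comes only from the part odd in $s$. By (9), replacing $\xi$ with $\xi+\mathrm i\eta$ adds $\mathrm i\sum_j\eta_j(-\frac12+o(1))$. ∎

### D.4 A consequence of stability

**Lemma 3.** *Fix $\varepsilon$, $\alpha$ and a modality. Consider a sequence of re-stabilizing treatments, with $n$ allowed to vary, such that $\phi_1,\phi_2\to0$ locally uniformly on $\mathbb H$. Along a subsequence, $u_0\to0$, and there are frequencies $\omega\to0^+$ and numbers $\Lambda\in(0,1)$ such that, at $s=\mathrm i\omega$,*

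$$\rho(y_1)\rho(y_2)=\Lambda(1-qx_0),\qquad \operatorname{Re}\psi<0<\operatorname{Im}\psi.\tag{11}$$

*Proof.* **Step 1: Crossing the real axis.** The $\phi_j$ may have real poles, so we first find vertical lines on which they tend to zero. Index the sequence by $\nu$. By (7), the function $H_\nu=\sum_j\operatorname{Re}\sqrt{-\mathrm i\phi_j}$ is harmonic on $\mathbb H$ and at least $2^{-1/2}\sum_j|\phi_j|^{1/2}$.

Pass to a subsequence with $\sum_\nu\nu H_\nu(\mathrm i)<\infty$. By Harnack's theorem, $\sum_\nu\nu H_\nu$ is a nonnegative harmonic function. By Fatou's theorem, it has a finite vertical limit at almost every real $t$. Call such a $t$ *good*. For good $t$, we have $H_\nu=O(1/\nu)$ on each segment $t+\mathrm i(0,Y]$. By conjugate symmetry and continuity, $\phi_j\to0$ uniformly on bounded parts of the line $\operatorname{Re}s=t$.

**Step 2: The hub dose tends to zero.** Otherwise, along a subsequence, $1/u_0\to\beta\in\mathbb R$. By (5), $F/u_0$ then tends to the real polynomial

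$$F_*=\beta s^2h(s)+(1+\tau_0s)(1-z)^2=1-(2-\tau_0)s+O(s^2).$$

It has coefficients of both signs, so it has a root with positive real part.

Enclose this root in a rectangle in the open right half-plane that is symmetric about the real axis, has good vertical sides, and has no root of $F_*$ on its boundary. The convergence is uniform on that boundary. By the argument principle, $F$ eventually has more zeros than poles inside, contradicting stability.

**Step 3: $\Omega$ takes a negative value at low frequency.** The limit of $\Omega$ is now $\Omega_*=qs^2h(s)/(1-pz)^2$. Its first nonzero Taylor coefficient, of order $m\in\{2,3\}$, is positive. Its $s^3$ coefficient equals $4$ at $\varepsilon=0$, so it is positive for small $\varepsilon_0$. For small $r>0$ we thus have $\operatorname{Im}\Omega_*(\mathrm ir)<0$, and the principal argument satisfies

$$\operatorname{Arg}\Omega_*(\mathrm ir)=m\pi/2-2\pi+O(r).$$

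Fix such an $r$, and suppose that $\Omega$ avoids $(-\infty,0]$ on $\mathrm i(0,r]$ for infinitely many $\nu$. Choose a good $t\in(0,r)$. Traverse counterclockwise the rectangle with corners $\pm\mathrm ir$ and $t\pm\mathrm ir$, indented slightly to the right at $0$. The argument of $\Omega$ changes as follows.

- On the three sides off the imaginary axis, $\Omega\to\Omega_*$ uniformly. They contribute $m\pi+O(r)+o(1)$.
- Each half of the imaginary side contributes at least $-\pi-\operatorname{Arg}\Omega(\mathrm ir)=\pi-m\pi/2+O(r)+o(1)$.
- As the indentation shrinks, its contribution tends to a nonnegative multiple of $\pi$, because $\Omega$ has no zero at $0$.

The total is at least $2\pi-O(r)-o(1)$, which is positive. So $\Omega$ has a zero in the right half-plane, contradicting stability.

Stability also prevents $\Omega$ from vanishing on the imaginary axis. Hence, for every small $r$, $\Omega$ eventually takes a negative value on $\mathrm i(0,r]$. This yields $\omega\to0^+$ and the first part of (11), with $\Lambda=1/(1-\Omega(\mathrm i\omega))$. At that frequency,

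$$\psi=-\frac{1-\Lambda}q\cdot\frac{1-qx_0}{1+\tau_0s}=-\frac{1-\Lambda}q\big(1-qu_0-\mathrm i(q+\tau_0)\omega+O(\omega^2)\big),$$

which gives the second part. ∎

### D.5 Proof of part 2

If no $c>0$ works, there is a sequence of re-stabilizing treatments in one modality with $f_1,f_2\to0$. By (8),

$$|\phi_j|\le\frac{f_j}{1-f_j}\cdot\frac{|\zeta|^2}{\operatorname{Im}\zeta}\quad\text{on }\mathbb H,$$

so Lemma 3 applies. Evaluate all functions at its points $s=\mathrm i\omega$, and write $\phi_j=\xi_j+\mathrm i\eta_j$. Since $\zeta\to\alpha$ and $\operatorname{Im}\zeta\sim\zeta'(0)\omega$, inequality (8) gives

$$\eta_j\ge K\omega|\phi_j|^2\qquad\text{for a sequence }K\to\infty.\tag{12}$$

The points $\mathrm i\omega$ approach the real axis, so we must still show that $\phi_j(\mathrm i\omega)\to0$. By (6) and (12), eventually

$$\operatorname{Im}y_j=\omega+\eta_j+\tau\omega\xi_j\ge\tfrac12\omega\,(1+K|\phi_j|^2).$$

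Now $\operatorname{Im}\rho(y)=-(p-1)\operatorname{Im}y/|1-y|^2$, so the angles $\beta_j=-\operatorname{Arg}\rho(y_j)$ lie in $(0,\pi)$. Since $u_0\to0$, the angle $\beta_0=-\operatorname{Arg}(1-qx_0)$ is positive and $O(\omega)$. Equation (11) forces $\beta_1+\beta_2=\beta_0$. For a constant $c'>0$, it follows that

$$O(\omega)=\sin\beta_j=\frac{(p-1)\operatorname{Im}y_j}{|1-y_j|\,|1-py_j|}\ge c'\omega\,\frac{1+K|\phi_j|^2}{1+|\phi_j|^2}.$$

As $K\to\infty$, this proves $\phi_j(\mathrm i\omega)\to0$.

Lemma 2 now applies. Together with (10) and (12), it eventually gives

$$\operatorname{Im}\psi\le C\omega|\xi|^2-\tfrac14(\eta_1+\eta_2)\le(C-K/4)\,\omega|\xi|^2\le0$$

for a constant $C$. This contradicts (11). ∎

### D.6 Proof of part 3

**Lower bound.** Fix $n$. Take re-stabilizing doses $u\to0$, and pass to a subsequence with a common modality and a common support. Lemma 3 applies.

Let $v$ be the vector of doses on $G_1\cup G_2$, with mean $\bar v_j$ and variance $\operatorname{Var}_j(v)$ on $G_j$. Uniformly near $s=0$ we have $\phi_j=\bar v_j+O(|v|^2)$. By (7),

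$$\operatorname{Im}\phi_j(\mathrm i\omega)=\omega\big[\zeta'(0)\alpha^{-2}\operatorname{Var}_j(v)+o(|v|^2)\big].$$

Since $\operatorname{Im}\psi(\mathrm i\omega)>0$ and $\zeta'(0)>4/5$, Lemma 2 yields

$$(c_3+o(1))\,\omega^2+\frac2{5\alpha^2}\sum_j\operatorname{Var}_j(v)\le R(\bar v_1,\bar v_2)+o(|v|^2).$$

In particular $v\ne0$ and $\omega=O(|v|)$. Pass to a subsequence along which $v/|v|$ tends to a unit vector $w$. By (10),

$$\frac2{5\alpha^2}\sum_j\operatorname{Var}_j(w)\le4\bar w_1\bar w_2-\tfrac14(\bar w_1^2+\bar w_2^2).\tag{13}$$

As $w\ne0$, this forces $\bar w_1\bar w_2>0$. Completing the square shows that the right side of (13) is less than $16\bar w_j^2$ for each $j$. The untreated genes alone give $\operatorname{Var}_j(w)\ge(1-f_j)\bar w_j^2$. Therefore $1-f_j<40\alpha^2$ for $j=1,2$.

The hub must be treated too. If $u_0=0$, then (9) and $\omega=O(|v|)$ show that both $\psi(0)$ and $\psi(\mathrm i\omega)$ have the form

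$$-\tfrac12|v|\,(\bar w_1+\bar w_2+o(1)),\qquad \bar w_1+\bar w_2\ne0.$$

Stability gives $\chi_u(0)>0$. Since $D_j(0)>0$ and $y_j(0)\to0$, this means $\psi(0)>0$. But (11) gives $\operatorname{Re}\psi(\mathrm i\omega)<0$, a contradiction. Hence fewer than $40\alpha^2n$ genes are untreated.

**Upper bound.** For $\varepsilon=0$, a uniform dose $t>0$ shifts the spectrum by $-t$. For $\varepsilon>0$, give both groups the dose $t$, so that $\phi_j\equiv t$, and set $u_0=-\Psi(0,t,t)=t+O(t^2)$. Then $\psi(0)=0$ and $\psi'(0)=R(1,1)t^2+O(t^3)>0$, so $\chi_u(0)=0<\chi_u'(0)$. Slightly increasing $u_0$ re-stabilizes the network, by criterion $(\ast)$ of Appendix C. ∎

## E Limitations

The results concern a known linearization with a real critical eigenvalue. Hopf modes and estimation error are not treated. The constant $c$ comes from a compactness argument and is not explicit. Theorem 3 is a worst-case statement that relies on the exact balance (4). Whenever the derivative of the $m$ lowest coefficients of $\chi_u$ at $u=0$ has rank $m$, the inverse function theorem gives $\ell_0\le m$.
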